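# Edge collapse: Which branches of a chronogram can be contracted without loss of likelihood under every Markov model

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum likelihood estimates of single-cell chronograms often contain branches of length zero. Prillo, Ravoor, Yosef and Song proved that, under any continuous-time Markov chain, a proper subtree whose leaves share one state can be collapsed without lowering the likelihood. They also observed that many other edges collapse in practice. In this work, we determine all the collapse that holds regardless of the model. Given a rooted topology and its leaf states, a polynomial-time algorithm divides the edges into two sets. For every chain, the edges of the first set can be contracted simultaneously, keeping the tree ultrametric, without lowering the likelihood of the leaf states. For some finite-state chain, every edge of the second set is positive in every maximum likelihood chronogram. The first statement also holds when ancestral states are reconstructed from the set of leaf states below each node. We further show that if the data can be explained by state changes on $M\ge1$ edges, then an unregularized maximum likelihood chronogram needs at most $3M-2$ divergences below the root, however many cells are sampled. This bound is attained for every $M$.

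## 1 Introduction

Lineage tracing experiments record the history of a cell population through heritable mutations. A common way to date this history is to fix a tree topology and fit its branch lengths by maximum likelihood. Since the cells are sampled together, the fitted tree is required to be ultrametric. The result is called a *chronogram*. A branch of length zero in a chronogram asserts that two divisions happened at the same instant, so it is important to know when such branches are an artifact of the estimator.

The closest earlier result is the Homogeneous Proper Subtree Collapse theorem of Prillo et al. [1, Theorem 1]. It says that if all leaves of a proper subtree have the same state, then all branches inside that subtree can be set to zero without lowering the likelihood. This holds for every continuous-time Markov chain. It holds both for the likelihood of the leaves and for the likelihood of a reconstruction that is constant on the subtree. The same paper reports a wider phenomenon, *edge collapse*, as an empirical observation, and both motivate the regularization of its ConvexML estimator. The theorem does not apply to an edge that has two different leaf states below it and lies outside every homogeneous subtree.

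Zero-length branches have also been studied in particular models. Mossel, Roch and Steel [2] showed that ancestral maximum likelihood can shrink short edges to zero even with long sequences. Truell et al. [3] showed that the one-sample maximum likelihood estimate in a Brownian motion tree model is a fully observed tree. Neither result concerns arbitrary chains under an ultrametric constraint.

In this work, we replace homogeneous subtrees by *balanced blocks*. Roughly, a connected part of the tree is balanced if each of its nodes holds at least as large a share of every kind of attached subtree as it holds of the branchings. We prove that balanced blocks collapse under every chain (Theorem 1), which contains [1, Theorem 1] as a special case. We then prove that, for the likelihood of the leaf states, no other edge collapses under every chain (Theorem 2). Finally, we give a sharp bound on the number of divergences that survive (Theorem 3).

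Our proofs adapt several known ideas. The coupling in [1] sends a subtree onto one of its lineages, and we generalize it to random maps of the tree into itself. We compare likelihoods by pulling a Markov random field back along such a map, following the entropy method of Kopparty and Rossman [4]. See [5] for homomorphism inequalities between trees and [6] for domination between tree-indexed processes. Our condition on the random map, and the duality step in the converse, parallel the inverse fractional homomorphisms of Carbonnel, Romero and Živný [7]. The converse also uses the familiar link between likelihood at small rates and parsimony (see, e.g., [8]). The new ingredients are the balance condition and the proof that it accounts for every model-independent collapse.

## 2 Methods

### 2.1 Chronograms and Their Likelihoods

**Trees:** Let $\mathcal T$ be a finite rooted tree with node set $V$ and root $\rho$. Every internal node other than $\rho$ has at least two children, and $\rho$ has at least one. We identify each edge with its lower endpoint, so the edge set is $E=V\setminus\{\rho\}$. The parent of $u$ is $\mathrm{pa}(u)$. We write $u\preceq v$, and say that $u$ is *below* $v$, if $u$ is $v$ or a descendant of $v$.

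Branch lengths $l\in\mathbb R_{\ge0}^E$ are *ultrametric* if all leaves are at the same distance from $\rho$, called the *depth*. The *height* of a node is then its distance to the leaves below it. The *resolved divergences* of $l$ are the non-root nodes of positive height that remain after all edges of length zero are contracted.

**Chains:** A *chain* consists of a countable state space $\Omega$, a root distribution $\pi$, and stochastic matrices $P_t$ with $P_0=I$ and $P_{s+t}=P_sP_t$. A state describes a whole genotype, so sites need not be independent or identically distributed. Running the chain down $\mathcal T$ with lengths $l$ gives states $\tilde Z$ at all nodes, with law $p_l$. Their restriction to the leaves is $Z$.

**Data:** The observed leaf states are $z$. A *reconstruction* $\tilde z$ is an extension of $z$ to $V$. As in [1], we consider the two likelihoods $p_l(Z=z)$ and $p_l(\tilde Z=\tilde z)$. A node of $E$ is *homogeneous* if all leaves below it have the same state.

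### 2.2 Balanced Colorings

We first describe how a tree is divided into the parts that will be contracted.

**Definition 1** (Coloring). A *coloring* is a set $K\subseteq E$ of *kept* nodes, together with a partition of $K$ into *colors*. The minimal kept nodes are called *terminals*, and the other kept nodes are called *heads*. We require that $K$ contain the children of $\rho$, that every terminal be homogeneous, and that every leaf lie below a terminal.

The *tips* of a head $v$ are the maximal kept nodes strictly below $v$. The *block* $B(v)$ consists of the nodes below $v$ that are not below any of its tips. Every node of $E$ lies either in exactly one block or below exactly one terminal.

Let $u$ be a node of $B(v)$ or a tip of $v$. Write $n^v_i(u)$ for the number of tips of $v$ that have color $i$ and lie below $u$. Write $n^v(u)$ for the vector of these counts and $|n^v(u)|$ for their sum. For $u\in B(v)$, we call $n^v(u)$ the *profile* of $u$. In that case $|n^v(u)|\ge2$.

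**Definition 2** (Balance). A coloring is *balanced* if the following hold.

- **(B1)** The nodes of each color are either all terminals with the same leaf state, or all heads with the same profile.
- **(B2)** For every head $v$ with profile $\nu$, every $u\in B(v)$, and every color $i$ with $\nu_i>0$,

$$\frac{n^v_i(u)}{\nu_i}\ \ge\ \frac{|n^v(u)|-1}{|\nu|-1}.\tag{1}$$

In a binary tree, the right side of Eq. (1) is the fraction of the block's nodes that lie below $u$.

**Definition 3** (Compatibility). A reconstruction $\tilde z$ is *compatible* with a coloring if, for $u\in E$, the state $\tilde z_u$ depends only on the color of the lowest kept node $v$ with $u\preceq v$.

### 2.3 Computing the Kept Edges

The following algorithm starts from a coarse coloring and refines it. Its split step is ordinary color refinement. Its cut step repairs a violation of Eq. (1) at an extreme profile.

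**Algorithm 1: Canonical Balanced Coloring**

1. Let $K$ consist of the children of $\rho$ and the maximal homogeneous nodes. Give two nodes of $K$ the same color exactly when both conditions below hold:
   - both or neither are children of $\rho$;
   - neither is homogeneous, or both are homogeneous with the same state.
2. **Split.** If some color contains heads with different profiles, split that color according to profile and repeat step 2.
3. **Cut.** Suppose that Eq. (1) fails for a color $i$ in a block whose head has color $\kappa$ and profile $\nu$. Put
$$\varphi(n)=\nu_i|n|-(|\nu|-1)\,n_i .$$
Among the profiles $n$ of nodes in blocks with heads of color $\kappa$, let $\omega$ maximize $(\varphi(n),n_1,n_2,\dots)$ lexicographically. Add to $K$, as one new color, all nodes of these blocks that have profile $\omega$. Go to step 2.
4. Return the coloring. Denote its kept set by $K^*$.

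Failure of Eq. (1) at a profile $n$ is equivalent to $\varphi(n)>\nu_i$. Since $\varphi(\nu)=\nu_i$, a cut adds only nodes that were not already kept. Each split or cut therefore increases the number of colors, which is at most $|E|$, and each takes $O(|V|^2)$ operations. The terminals remain the maximal homogeneous nodes throughout. Hence the algorithm returns a balanced coloring after $O(|V|^3)$ operations.

## 3 Results

### 3.1 Which Edges Collapse

**Theorem 1** (Balanced Block Collapse). Fix a balanced coloring of $(\mathcal T,z)$ with kept set $K$, and ultrametric branch lengths $l$. There are random ultrametric branch lengths $l'$ of the same depth, taking finitely many values and with a law that does not depend on the chain, such that:

(a) $l'_u=0$ for every $u\in E\setminus K$.

(b) For every chain, $\mathbb E\log p_{l'}(Z=z)\ge\log p_l(Z=z)$.

(c) For every chain and every compatible reconstruction $\tilde z$, $\mathbb E\log p_{l'}(\tilde Z=\tilde z)\ge\log p_l(\tilde Z=\tilde z)$.

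Moreover, $\tilde z$ is compatible whenever $\tilde z_u$, for $u\in E$, is a function of the set of leaf states below $u$.

*Proof.* See Appendix A. We construct a random map of the tree into itself that uses each edge at most once on average, and compare the likelihoods through relative entropy. □

For each of the two likelihoods, some value of $l'$ is at least as good as $l$. So if a maximum likelihood chronogram exists, there is one in which all edges outside $K$ vanish. This remains true when the depth or the parameters of the chain are also fitted.

To recover [1, Theorem 1], keep every edge except those inside the given homogeneous subtree, and make all colors distinct. The lengths $l'$ constructed in Appendix A are then deterministic.

The last sentence of the theorem covers ConvexML. Without missing data, its parsimony reconstruction gives a site state $s$ at a non-root node when all leaves below that node have state $s$, and the uncut state otherwise [1, Proposition 2]. Thus Theorem 1 applies to the unregularized estimator of [1, Eq. (8)] on such data.

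The next theorem shows that Algorithm 1 misses nothing. Call an edge $u$ *universally collapsible* if, for every chain and every ultrametric $l$, there is an ultrametric $l'$ of the same depth with $l'_u=0$ and $p_{l'}(Z=z)\ge p_l(Z=z)$.

**Theorem 2** (Exact Characterization of Edge Collapse). Let $l^*$ be any ultrametric branch lengths with all entries positive, and let $\delta>0$. There is a chain with at most $|V|+1$ states such that

$$p_l(Z=z)<\delta\,p_{l^*}(Z=z)$$

for every $l\in\mathbb R_{\ge0}^E$ that vanishes on at least one edge of $K^*$. Consequently, an edge is universally collapsible if and only if it lies outside $K^*$, and all such edges can be collapsed simultaneously.

*Proof.* See Appendix B. We show that no random map of the kind used for Theorem 1 can contract an edge of $K^*$. Duality then supplies the rates of the chain. □

In particular, $K^*$ does not depend on the choices made by Algorithm 1. It is contained in the kept set of every balanced coloring.

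**Theorem 3** (Number of Resolved Divergences).

(a) Suppose that a reconstruction $\tilde z$ changes state on exactly $M\ge1$ edges. Then there is a balanced coloring that is compatible with $\tilde z$ and has at most $3M-2$ heads. Hence, for every chain, each of $p_l(Z=z)$ and $p_l(\tilde Z=\tilde z)$ has an ultrametric maximizer with at most $3M-2$ resolved divergences, provided that it has an ultrametric maximizer at all.

(b) For every $M\ge1$, there are a binary tree whose root has one child, leaf states with a reconstruction that changes on $M$ edges, and a finite-state chain with the following property. Every maximizer of $p_l(Z=z)$ among ultrametric lengths of depth $1$ has exactly $3M-2$ resolved divergences.

*Proof.* See Appendix C. □

For the likelihood of the leaves, $M$ may be taken to be the parsimony score of $z$, with each genotype treated as one state. If the data were generated on $\mathcal T$, this is at most the number of edges on which a mutation occurred.

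**Missing data:** A partly observed genotype can be represented by the set of states consistent with it. Theorems 1 and 3(a) hold with the same proofs when $z_u$ and $\tilde z_u$ are such sets and "same state" is read as "same set". Theorem 2 is stated for fully observed leaves.

### 3.2 Examples

In each example the root has one child, and we display the tree below that child. No homogeneous subtree has more than one leaf, so [1, Theorem 1] collapses nothing.

**A single mutant:** Consider the caterpillar $(x,(x,\dots,(x,y)\dots))$ with $k$ leaves of state $x$. Its internal nodes form one block, with profiles $(j,1)$ for $1\le j\le k$. Eq. (1) reads $\min(j/k,1)\ge j/k$, which holds. The caterpillar therefore collapses to a star under every chain.

**A repeated clade:** Join $k$ copies of the cherry $(x,y)$ by any binary tree. The profiles are $(j,j)$, and $j/k\ge(2j-1)/(2k-1)$. This tree also collapses to a star, although its parsimony score is $k$.

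**The role of proportions:** In $((x,y),((x,y),x))$, the head has profile $(3,2)$. The profiles $(1,1)$ and $(2,1)$ satisfy Eq. (1), since $1/3\ge1/4$ and $1/2\ge2/4$. This tree collapses to a star.

In $(x,(y,(x,y)))$, the head has profile $(2,2)$. The profile $(1,2)$ violates Eq. (1), since $1/2<2/3$. Algorithm 1 cuts at that node and stops. The edge above the cherry is universally collapsible, while some chain forces the edge above $(y,(x,y))$ to be positive.

## 4 Discussion

We have characterized the edges of an ultrametric tree that can be contracted under every Markov chain without lowering the likelihood of the leaf states. They are determined by the topology and by the pattern of equal leaf states. No choice of substitution model can make the unregularized likelihood strictly prefer a positive length on them. This supports the use of regularization, such as the minimum branch length and pseudocounts of [1], when mutations are scarce relative to cells.

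The results have some limits. Like [1, Theorem 1], Theorem 1 gives a collapsed maximizer and does not exclude ties with uncollapsed ones. The chain in Theorem 2 is built from the data, so a particular model may collapse further edges. Theorem 2 also concerns only the likelihood of the leaves. Finally, when missing entries make most observed genotypes distinct, few nodes share a color and the results say little. An exact description of edge collapse for the CRISPR/Cas9 model in that regime is left open.

# Appendix

## A Proof of the Balanced Block Collapse Theorem

We begin with the maps that move one chronogram to another.

**Definition 4** (Fold). A *fold* is a map $g:V\to V$ that fixes $\rho$, sends leaves to leaves, and satisfies $g(u)\preceq g(\mathrm{pa}(u))$ for all $u\in E$. It *respects* $z$ if $z_{g(u)}=z_u$ for every leaf $u$.

The *route* of $u\in E$ is the set of edges on the path from $g(\mathrm{pa}(u))$ down to $g(u)$:

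$$R(u)=\{e\in E:\ g(u)\preceq e,\ \ g(\mathrm{pa}(u))\not\preceq e\}.$$

Put $U_e=\{u:e\in R(u)\}$ and $N_e=|U_e|$. Then $U_e$ is the set of maximal nodes that $g$ maps below $e$.

Given ultrametric $l$, define $l^g_u=\sum_{e\in R(u)}l_e$. These lengths give each node $u$ the height that $g(u)$ has under $l$. They are therefore ultrametric, with the same depth.

**Proposition 1** (Folding Inequality). Fix a chain, ultrametric lengths $l$, and sets $O_u\subseteq\Omega$ for $u\in V$. Let $A$ be the event that $\tilde Z_u\in O_u$ for all $u$, and suppose that $p_l(A)>0$. There are finite numbers $D_e\ge0$ such that every fold $g$ with $O_{g(u)}\subseteq O_u$ for all $u$ satisfies

$$\log p_{l^g}(A)\ \ge\ \log p_l(A)-\sum_{e\in E}(N_e-1)D_e.\tag{2}$$

*Proof.* Define recursively, from the leaves upward,

$$\beta_v(x)=\mathbb 1\{x\in O_v\}\prod_{e\text{ child of }v}m_e(x),\qquad m_e(x)=\sum_yP_{l_e}(x,y)\beta_e(y).$$

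The conditional law $Q=p_l(\,\cdot\mid A)$ is a Markov process on the tree, with root law and edge kernels

$$q_\rho(x)=\frac{\pi(x)\beta_\rho(x)}{p_l(A)},\qquad Q_e(x,y)=\frac{P_{l_e}(x,y)\beta_e(y)}{m_e(x)}.$$

Indeed, the product of these factors telescopes to $Q$. The kernel $Q_e(x,\cdot)$ is needed only where $m_e(x)>0$.

Let $q_v$ be the marginal of $Q$ at $v$. It is supported on $O_v$. Writing $\mathrm{KL}$ for relative entropy, set

$$D_\rho=\mathrm{KL}(q_\rho\,\|\,\pi),\qquad D_e=\sum_xq_{\mathrm{pa}(e)}(x)\,\mathrm{KL}\big(Q_e(x,\cdot)\,\|\,P_{l_e}(x,\cdot)\big).$$

The chain rule gives

$$D_\rho+\sum_eD_e=\mathrm{KL}(Q\,\|\,p_l)=-\log p_l(A).\tag{3}$$

All terms on the left are nonnegative, so all are finite.

Now form a tree $\mathcal T^g$ by replacing each edge $u$ of $\mathcal T$ with a copy of the path $R(u)$, contracting $u$ if its route is empty. Each node of $\mathcal T^g$ is a copy of a node of $\mathcal T$, and the original node $u$ becomes a copy of $g(u)$. The edge $e$ has $N_e$ copies. Consider two Markov processes on $\mathcal T^g$:

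- $P^g$ has root law $\pi$ and kernel $P_{l_e}$ on each copy of $e$.
- $Q^g$ has root law $q_\rho$ and kernel $Q_e$ on each copy of $e$.

Let $A^g$ be the event that every original node $u$ has its state in $O_u$. By the semigroup property, $P^g(A^g)=p_{l^g}(A)$.

By induction from the root, every copy of $v$ has marginal $q_v$ under $Q^g$. Since $O_{g(u)}\subseteq O_u$, this gives $Q^g(A^g)=1$. Jensen's inequality and the chain rule now yield

$$-\log P^g(A^g)\le\mathrm{KL}(Q^g\,\|\,P^g)=D_\rho+\sum_eN_eD_e.$$

Combining this with Eq. (3) proves Eq. (2). □

The missing-data version of subtree collapse [1, Theorem 2] is also a special case. Send the whole subtree to one of its observed leaves and fix every other node. Then $N_e\le1$ for all $e$.

To collapse a block, we will choose one tip of each color. The next lemma keeps these tips as close together as their marginal laws allow.

**Lemma 1** (Coupling of Tips). Let $v$ be a head with profile $\nu$, and let $I=\{i:\nu_i>0\}$. Put $\lambda(u)=\min_{i\in I}n^v_i(u)/\nu_i$. There is a random tuple $(a_i)_{i\in I}$ such that each $a_i$ is uniform among the tips of $v$ of color $i$, and

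$$\Pr(a_i\preceq u\text{ for all }i\in I)=\lambda(u)\qquad\text{for every }u\in B(v).$$

*Proof.* Give each tip of color $i$ a capacity of $1/\nu_i$. We build a measure on tuples so that the mass of the tuples containing any given tip never exceeds its capacity.

Visit the tips and the nodes of $B(v)$ from the bottom up. At a node $u$, we add only tuples whose entries all lie below $u$. We add enough to bring the total mass added at nodes below $u$ to $\lambda(u)$.

To see that this is possible, let $s$ be the mass already added at nodes strictly below $u$. If $u$ is a tip, then $s=0$. Otherwise $s=\sum_c\lambda(c)$ over the children $c$ of $u$. In both cases $s\le\lambda(u)$, because a sum of minima is at most the minimum of the sums.

No other tuple added so far uses a tip below $u$. So the tips of color $i$ below $u$ have total unused capacity

$$n^v_i(u)/\nu_i-s\ \ge\ \lambda(u)-s.$$

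If $s<\lambda(u)$, add mass $\lambda(u)-s$, choosing the entries independently and in proportion to unused capacity. The displayed inequality shows that no capacity is exceeded.

The final mass is $\lambda(v)=1$. The capacities of each color sum to $1$, so all are used exactly, and the marginals are uniform. The probability in the statement is at least $\lambda(u)$ by construction. It is at most $\lambda(u)$ because of the marginals. □

*Proof of Theorem 1.*

**Construction of a random fold:** Working from the top down, we assign to every kept node $u$ a *target* $\tau(u)$ of the same color, and we define $g$. Set $g(\rho)=\rho$, and set $\tau(u)=u$ for the children of $\rho$.

- Suppose that $u$ is a terminal. Then $g$ sends every node below $u$ to one fixed leaf below $\tau(u)$.
- Suppose that $u$ is a head with target $v$. Draw a fresh tuple $(a_i)$ from Lemma 1 for $v$. Let $w$ be the lowest node of $B(v)$ that has all the $a_i$ below it. Then $g$ sends all of $B(u)$ to $w$, and each tip of $u$ of color $i$ receives the target $a_i$.

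By (B1), the heads $u$ and $v$ have the same profile, so the second rule is well defined.

We have $g(u)\preceq\tau(u)$ for every kept $u$. For a tip $t$ of color $i$ in the second rule, this gives $g(t)\preceq a_i\preceq w=g(\mathrm{pa}(t))$. Hence $g$ is a fold. It respects $z$ by (B1).

The route of a node outside $K$ is empty, so $l'=l^g$ satisfies (a). The route of a kept node $u$ contains exactly one kept edge, namely $\tau(u)$. Thus $N_v$, for kept $v$, is the number of nodes with target $v$.

**Expected use of kept edges:** We claim that $\mathbb EN_v=1$ for every $v\in K$. This is clear for the children of $\rho$.

Let $a$ be a tip of color $i$ of a head $v$ with profile $\nu$. Each node with target $v$ has $\nu_i$ tips of color $i$, and it sends them to $a$ with probability $1/\nu_i$. No other node can have target $a$. Hence $\mathbb EN_a=\mathbb EN_v$, and the claim follows by induction from the top.

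**Expected use of other edges:** If $e$ lies strictly below a terminal $v$, then $N_e\le N_v$, so $\mathbb EN_e\le1$.

Now let $e\in B(v)\setminus\{v\}$. Write $n=n^v(e)$ and $\lambda=\lambda(e)$. A route containing $e$ belongs either to a head $u$ with target $v$ or to a tip of such a head. For each such $u$ there are two cases.

- All the $a_i$ lie below $e$. Then $w\preceq e$, and only the route of $u$ contains $e$.
- Some $a_i$ does not lie below $e$. Then the route of $u$ avoids $e$. For each $i$ with $a_i\preceq e$, the routes of the $\nu_i$ tips of color $i$ contain $e$.

By Lemma 1 and $\mathbb EN_v=1$,

$$\mathbb EN_e=\lambda+\sum_{i\in I}\nu_i\Big(\frac{n_i}{\nu_i}-\lambda\Big)=|n|-\lambda\,(|\nu|-1).$$

This is at most $1$ by (B2). Thus $\mathbb EN_e\le1$ for every $e\in E$.

**The likelihoods:** Parts (b) and (c) are trivial when the likelihood of $l$ is zero, so assume that it is positive.

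For (b), take $O_u=\{z_u\}$ at the leaves and $O_u=\Omega$ elsewhere. For (c), take $O_u=\{\tilde z_u\}$ at every node, and note that compatibility gives $\tilde z_{g(u)}=\tilde z_u$. In both cases Proposition 1 applies to every value of $g$. Taking expectations in Eq. (2) proves the two inequalities.

**Compatibility:** Two nodes of the same color have the same set of leaf states below them. This follows from (B1) by induction on subtree size.

By (B2), every node of a block has below it a tip of each color that occurs among the tips of that block. Therefore:

> (∗) Every node of a block has the same set of leaf states below it as the head of the block.

The corresponding statement for nodes below a terminal holds because terminals are homogeneous. Together these facts prove the last sentence of the theorem. □

## B Proof of the Exact Characterization

The main step shows that Algorithm 1 keeps only edges that a random fold cannot remove.

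**Proposition 2** (Rigidity). Let $g$ be a random fold that respects $z$ and has $\mathbb EN_e\le1$ for all $e\in E$. Then, almost surely, every node of $K^*$ has a nonempty route.

*Proof.* There are finitely many folds, so we may discard those of probability zero and omit the words "almost surely".

Call $C\subseteq E$ *stable* if its nodes are pairwise incomparable and $\bigcup_{e\in C}U_e=C$. For incomparable edges, the sets $U_e$ are disjoint. Counting therefore gives three facts.

- **(S1)** If $C$ is stable, then $\mathbb EN_e=1$ for all $e\in C$. Indeed, these means are at most $1$ and sum to $|C|$.
- **(S2)** Suppose that the nodes of $C$ are pairwise incomparable, and that $U_e\subseteq C$ and $\mathbb EN_e=1$ for all $e\in C$. Then $C$ is stable. Indeed, $\sum_{e\in C}N_e$ is at most $|C|$ and has mean $|C|$.
- **(S3)** Intersections and differences of stable sets are stable. For intersections, use (S1) and (S2). For differences, use this and the disjointness of the $U_e$.

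We prove that every color is stable throughout Algorithm 1. This suffices, because a member of a stable set belongs to some $U_e$.

**The initial coloring:** Let $C$ be either the set of children of $\rho$, or the set of maximal homogeneous nodes with a given state. Put $W=\bigcup_{e\in C}U_e$.

Every member of $W$ lies below a member of $C$. Also, every leaf below a member of $C$ lies below a member of $W$. Both statements are immediate for the first choice of $C$. For the second, they hold because $g$ respects $z$.

It follows that each $c\in C$ has a member of $W$ below it, so $|W|\ge|C|$. Since $\mathbb E|W|\le|C|$, each $c$ has exactly one. That member has the same leaves below it as $c$. It therefore equals $c$, because non-root internal nodes have at least two children.

Hence $C$ is stable. By (S3), all initial colors are stable.

**A conservation law:** Suppose that all current colors are stable. Then the route of a kept node $u$ contains exactly one kept edge, which has the color of $u$. Call it $\tau(u)$. The route of any other node contains no kept edge. At every stage of the algorithm, each color consists only of heads or only of terminals.

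Let $u$ be a head with $\tau(u)=v$. Its route meets no kept edge after $v$, so $g(u)\in B(v)$. The routes of the other nodes of $B(u)$ meet no kept edge at all, so $g(B(u))\subseteq B(v)$. The route of a tip of $u$ thus starts in $B(v)$, and its one kept edge is a tip of $v$.

Likewise, $\tau$ maps children of $\rho$ to children of $\rho$. Also, $g$ maps the nodes below a terminal $u$ to nodes below the terminal $\tau(u)$.

These statements account for all routes. Fix a head $v$ and an edge $e\in B(v)$. Every $w\in U_e$ is then a block node or a tip of some head $u$ with $\tau(u)=v$. This $u$ is unique, since nodes of one color are incomparable. Write $n(w)=n^u(w)$. Similarly, if $a$ is a tip of $v$, then $U_a$ consists of tips of heads $u$ with $\tau(u)=v$.

Now count the tips $t$ of color $i$, belonging to heads $u$ with $\tau(u)=v$, for which $g(t)\preceq e$. This condition holds exactly when $t$ lies below a member of $U_e$. It also holds exactly when $\tau(t)\preceq e$. Hence

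$$\sum_{w\in U_e}n_i(w)=\sum_{\substack{a\text{ tip of }v\text{ of color }i\\ a\preceq e}}N_a.$$

Taking expectations and using (S1) gives

$$\mathbb E\sum_{w\in U_e}n(w)=n^v(e).\tag{4}$$

We will combine Eq. (4) with an elementary fact. If a weighted average of vectors, each lexicographically at most $y$, equals $y$, then every vector of positive weight equals $y$.

**The split step:** Let $C$ be a nonempty stable subset of the color being split, starting with the whole color. Let $\omega$ be the lexicographically largest profile in $C$, and let $C_\omega$ be the set of nodes of $C$ with that profile.

For $v\in C_\omega$, we have $U_v\subseteq C$ and $\mathbb EN_v=1$. Eq. (4) with $e=v$ expresses $\omega$ as a weighted average of profiles from $C$. Thus $U_v\subseteq C_\omega$.

By (S2), the set $C_\omega$ is stable. By (S3), so is $C\setminus C_\omega$. Repeating the argument on the remainder shows that all parts of the split are stable.

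**The cut step:** Use the notation of Algorithm 1, and let $C$ be the new color. We have $\varphi(\omega)>\nu_i>0$. For a tip $w$, the vector $n(w)$ is a unit vector, so $\varphi(n(w))\le\nu_i<\varphi(\omega)$.

Let $e\in C$. Since $\varphi$ is linear, Eq. (4) gives

$$\varphi(\omega)=\mathbb E\sum_{w\in U_e}\varphi(n(w))\le\varphi(\omega)\,\mathbb EN_e.$$

Hence $\mathbb EN_e=1$. Eq. (4) now expresses $(\varphi(\omega),\omega)$ as a weighted average of the vectors $(\varphi(n(w)),n(w))$. Each of these is lexicographically at most $(\varphi(\omega),\omega)$. So every $w\in U_e$ is a block node with profile $\omega$, and $U_e\subseteq C$.

The nodes of $C$ are pairwise incomparable. This is because the heads of color $\kappa$ are incomparable, and $|n|$ strictly increases on moving up within a block. By (S2), the set $C$ is stable. The old colors are unchanged as sets, so they remain stable. □

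*Proof of Theorem 2.*

**Edge weights:** Call a fold *bad* if it respects $z$ and has $g(u)=g(\mathrm{pa}(u))$ for some $u\in K^*$. Write $N(g)=(N_e)_{e\in E}$.

By Proposition 2, the convex hull of the vectors $N(g)$ over bad folds is disjoint from the set $\{y:y_e\le1\text{ for all }e\}$. The first set is compact, the second is closed, and both are convex. A linear functional $\mu$ therefore strictly separates them, with the larger values on the first set.

This functional is bounded above on the second set, so $\mu\ge0$. Its supremum there is $m=\sum_e\mu_e$. After rescaling $\mu$, and $m$ with it, we have

$$\sum_e\mu_eN_e(g)\ge m+1\qquad\text{for every bad }g.\tag{5}$$

If there are no bad folds, take $\mu=0$.

**The chain:** Fix $0<\varepsilon<1$. Consider a chain on $V\cup\{\dagger\}$ that starts at $\rho$. From each non-leaf node, it jumps to each child $c$ at rate $\varepsilon^{\mu_c}$, and to $\dagger$ at rate $1$. The leaves and $\dagger$ are absorbing. All total exit rates are at most $|V|$. Let $P_t$ denote its transition matrices.

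For each observed state $s$, merge the leaves $u$ with $z_u=s$ into a single state named $s$. Give the remaining states names that do not occur in $z$. Only absorbing states have been merged, so the result is a Markov chain. It has at most $|V|+1$ states.

We compute its likelihood by summing over the unmerged states at all nodes. An assignment consistent with $z$ cannot use $\dagger$, because $\dagger$ is absorbing. Since jumps only go down the tree, every consistent assignment of positive probability is a fold respecting $z$. Therefore

$$p_l(Z=z)=\sum_{g\text{ respecting }z}\ \prod_{u\in E}P_{l_u}\big(g(\mathrm{pa}(u)),g(u)\big).\tag{6}$$

**Upper bound:** The total exit rate from a non-leaf node is at least $1$. So the probability that its next jump goes to the child $c$ is at most $\varepsilon^{\mu_c}$. Whatever the value of $l_u$, the factor for $u$ in Eq. (6) is thus at most $\prod_{e\in R(u)}\varepsilon^{\mu_e}$.

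If $l_u=0$ for some $u\in K^*$, then only bad folds contribute to Eq. (6). By Eq. (5),

$$p_l(Z=z)\le|V|^{|V|}\varepsilon^{m+1}.$$

**Lower bound:** The probability of making exactly one jump in time $t$, from $\mathrm{pa}(u)$ to $u$, is at least $t\,\varepsilon^{\mu_u}e^{-|V|t}$. The identity fold alone therefore gives

$$p_{l^*}(Z=z)\ge\varepsilon^m\prod_{u\in E}l^*_u\,e^{-|V|l^*_u}.$$

The product is positive and does not depend on $\varepsilon$. Taking $\varepsilon$ small enough proves the inequality in the theorem.

With $\delta=1$, this inequality shows that no edge of $K^*$ is universally collapsible. Theorem 1, applied to the coloring from Algorithm 1, shows that all other edges collapse simultaneously. □

## C Counting Resolved Divergences

*Proof of Theorem 3(a).* We classify the nodes $u\in E$ as follows.

- $u$ is *changed* if $\tilde z_u\ne\tilde z_{\mathrm{pa}(u)}$.
- $u$ is *active* if some changed node lies strictly below it.
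- $u$ is *marked* if it is changed or active.

An active node has at least one marked child. Call it a *fork* if it has at least two, and a *link* otherwise.

**The coloring:** Take the maximal inactive nodes as terminals. The reconstruction is constant below each of them. Let each fork be a block by itself.

Join a link to its parent whenever the link is unchanged and the parent is also a link. This divides the links into paths, on each of which $\tilde z$ is constant. Let each path be a block.

Color the unmarked terminals by their state. Give every other kept node a color of its own. Then (B1) holds, and $\tilde z$ is compatible with the coloring.

**Balance:** Condition (B2) is trivial for a block with one node. Consider a path of links with state $s$.

Each link has at least one unmarked child, and every such child is a terminal with state $s$. The only other tip of the block is the marked child of its lowest link. The head thus has a profile $(k,1)$, and the nodes of the block have profiles $(j,1)$ with $1\le j\le k$. Eq. (1) becomes $\min(j/k,1)\ge j/k$, which holds.

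**The count:** The marked nodes form a forest whose minimal nodes are changed. This forest has at most $M$ leaves, so there are at most $M-1$ forks.

The marked tip of a path of links is either changed or a fork, since otherwise it would have been joined to the path. Distinct paths have distinct marked tips. Hence there are at most $M+(M-1)$ paths, and at most $3M-2$ heads in total.

In the lengths $l'$ of Theorem 1, each block is contracted to a point, and all nodes below terminals have height zero. So $l'$ has at most as many resolved divergences as there are heads. Applying Theorem 1 to a maximizer finishes the proof. □

*Proof of Theorem 3(b).* Take distinct states $x,y_1,\dots,y_M$, and join the cherries $(x,y_1),\dots,(x,y_M)$ by any binary tree. Above each of the $M-1$ joining nodes $u$, insert a new node $u^+$ whose children are $u$ and a new leaf of state $x$. Finally, attach a root with one child.

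There are $M+2(M-1)=3M-2$ internal nodes other than the root. Assigning $x$ to every internal node gives a reconstruction that changes on exactly $M$ edges.

We claim that $K^*=E$. The only homogeneous nodes are the leaves, so it suffices to show that every block has one node.

By (∗), all nodes of a block have the same set of leaf states below them. Among the non-root internal nodes, the only pairs with equal sets are the pairs $\{u,u^+\}$. Suppose that such a pair forms a block. Its tips are then the two children of $u$, which are heads, and the leaf child of $u^+$, which is a terminal. By (B1), no tip below $u$ has the color of that leaf. This violates (B2) at $u$ and proves the claim.

Apply Theorem 2 with $\delta=1$ and any positive ultrametric $l^*$ of depth $1$. For the resulting chain, a maximizer of depth $1$ exists by continuity and compactness. Every such maximizer has all edges positive, and therefore has exactly $3M-2$ resolved divergences. □
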